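# Minimax-Optimal Adversarially Robust Logistic Regression with Auxiliary Data via Intersecting Gradient Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust classifiers are often trained with a large auxiliary dataset whose distribution is close to the true one in Wasserstein distance. The standard guarantee for this practice is no better than using the better of the two datasets alone. We show that much more is possible. For norm-bounded logistic regression, we determine the dimension-free minimax excess risk up to logarithmic factors, for every $\ell_q$ ground metric and for $\ell_1$-, $\ell_2$- and $\ell_\infty$-attacks. With $N$ training samples, abundant auxiliary samples at distance $\Delta\ge1/N$ in the $\ell_1$ ground metric, and no attack, the rate is $\min\{N^{-1/2},\Delta^{2/3}N^{-1/3}\}$. Two datasets that each give $N^{-1/2}$ can thus give $N^{-2/3}$ together. This gain occurs precisely for $q<2$, and training on a mixture of the datasets cannot attain it. We attain it by intersecting ambiguity sets for the gradient of the risk. The method solves polynomially many convex problems and does not need to know $\Delta$. Our rates also identify when a stronger attack makes auxiliary data more valuable.

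## 1 INTRODUCTION

Empirical risk minimization (ERM) overfits when there are many features and few samples. This is a particular concern for *adversarially robust optimization* (ARO), which trains a model against perturbations of its inputs. A common remedy is to add auxiliary data, such as synthetic or out-of-domain samples (Gowal et al., 2021; Xing et al., 2022).

Selvi et al. (2025) study this remedy for logistic regression (LR). They assume only that the true and auxiliary distributions are within some Wasserstein distance $\Delta$. They propose *distributionally robust optimization* (DRO) over the intersection of two Wasserstein balls, one around each dataset. In their experiments, which use the $\ell_1$ ground metric, this outperforms training on a mixture of the datasets.

Their work leaves three statistical questions open. How much can auxiliary data at distance $\Delta$ improve the classifier? Does the improvement require an estimate of $\Delta$? And when does a stronger attack call for more reliance on auxiliary data, as they ask in their Appendix D.3?

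The usual answer to the first question is a trade-off. With $N$ training and $\widehat N$ auxiliary samples, weighted ERM has excess risk of order

$$\min\{N^{-1/2},\ \Delta+\widehat N^{-1/2}\}.\tag{1}$$

One obtains the same rate by discarding the worse dataset. In particular, (1) promises nothing from auxiliary data once $\Delta\ge N^{-1/2}$.

Our main contribution is to determine the correct rate. For the $\ell_1$ ground metric, $\Delta\ge1/N$ and no attack, it is, up to logarithmic factors,

$$(N+\widehat N)^{-1/2}+\min\{N^{-1/2},\ \Delta^{2/3}N^{-1/3}\}.\tag{2}$$

Auxiliary data therefore remains useful until $\Delta$ reaches $N^{-1/4}$. The result assumes bounded features and coefficients. It does not assume sparsity, a well-specified model or any condition on the covariance.

The gain comes from the gradient of the risk. The true and auxiliary gradients differ, up to a small error, by an element of a polytope spanned by the coordinate vectors and the observed feature vectors. Such a difference is far easier to estimate than the gradient itself.

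We extend (2) to all $\ell_q$ ground metrics and to the three standard attacks, and we attain the rates without knowing $\Delta$. For the third question, the minimax answer depends on the geometry. When $q\le2$, a stronger attack never widens the range of useful distances. When $q>2$, an $\ell_\infty$-attack can make otherwise useless auxiliary data useful.

Section 2 reviews related work and Section 3 fixes the model. Section 4 develops the algorithm. Section 5 states the minimax rates and their consequences, and Section 6 explains how to choose the parameters. Notation and all proofs are in the appendices.

## 2 RELATED WORK

**Auxiliary data in ARO.** Gowal et al. (2021) and Xing et al. (2022) train on mixtures of real and generated data. Sehwag et al. (2022) bound the transfer of robustness by a conditional Wasserstein distance. We study the best use of both datasets over all learners.

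**Intersecting ambiguity sets in DRO.** Taskesen et al. (2021) intersect ambiguity sets for least squares. Selvi et al. (2025, Theorem 3) and Rychener et al. (2024) give radii for which an intersection of Wasserstein balls contains the true distribution. These radii have sampling terms of order $N^{-1/n}$ in dimension $n$. Wang et al. (2024) bound performance by the radius of the better ball. Şen et al. (2026) develop scalable approximations for general intersections. We keep the idea of intersecting two sources of information and apply it to gradients.

**Rates in transfer learning.** Bounds of the form (1) go back to Ben-David et al. (2010), and Redko et al. (2017) give Wasserstein versions. Hanneke and Kpotufe (2019) show that the better of the two individual rates is essentially minimax over classes defined by transfer exponents.

Faster rates are known in structured models. Bastani (2021), Li et al. (2022) and Tian and Feng (2023) assume that two regression vectors have a sparse or $\ell_1$-small difference, together with conditions on the design. These are the results closest to ours. Wu et al. (2026) study gains from data mixtures in high-dimensional regression. In our setting, the structure has to come from the Wasserstein constraint alone.

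**Techniques.** We denoise by projecting onto a polytope, using the standard least-squares argument as in Nikolov et al. (2013). The exponents for $q<2$ are related to estimation over $\ell_q$-balls (Donoho and Johnstone, 1994). Woodworth et al. (2023) use a proxy loss to accelerate stochastic optimization. Our lower bounds use Assouad's hypercube construction, and the bound for mixtures uses the rotation argument of Ng (2004).

## 3 PRELIMINARIES

An instance is $\xi=(x,y)\in\mathbb R^n\times\{-1,+1\}$, and $L(u)=\log(1+e^{-u})$ is the logloss.

**Adversarially robust optimization.** Under an $\ell_p$-attack of strength $\alpha$, the loss of $\beta$ is

$$\sup_{\|z\|_p\le\alpha}L\big(y\beta^\top(x+z)\big)=L\big(y\beta^\top x-\alpha\|\beta\|_{p^\star}\big),\qquad 1/p+1/p^\star=1.$$

Let $R(\beta)$ be its expectation under the true distribution $\mathbb P^0$. We fix $B>0$ and consider hypotheses with $\|\beta\|_2\le B$. We write $\beta^\star$ for a minimizer of $R$ among them, $R^\star=R(\beta^\star)$, and $\mathrm{Exc}(\beta)=R(\beta)-R^\star$.

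**Auxiliary data.** We measure distances as in Selvi et al. (2025).

**Definition 1.** For $q\in[1,\infty]$ and a fixed $\kappa>0$, let

$$d(\xi,\xi')=\|x-x'\|_q+\kappa\,\mathbf 1[y\ne y'].$$

The Wasserstein distance $\mathrm W(\mathbb P,\mathbb P')$ is the minimum of $\mathbb E\,d(\xi,\xi')$ over couplings of $\mathbb P$ and $\mathbb P'$.

**Assumption 1.** We observe $N\ge2$ samples from $\mathbb P^0$ and $\widehat N\ge1$ samples from $\widehat{\mathbb P}$, all independent. Both distributions are supported on $\{\|x\|_2\le1\}$, and $\mathrm W(\mathbb P^0,\widehat{\mathbb P})\le\Delta$ for some $\Delta\ge1/N$.

**Definition 2.** The *minimax excess risk* is

$$\mathcal E=\sup_{n\ge1}\ \inf_{\widehat\beta}\ \sup_{\mathbb P^0,\widehat{\mathbb P}}\ \mathbb E\,\mathrm{Exc}(\widehat\beta).$$

The infimum is over all possibly randomized learners with $\|\widehat\beta\|_2\le B$. The inner supremum is over pairs satisfying Assumption 1.

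Throughout, constants depend only on $B$ and $\kappa$. They do not depend on $n$, $p$, $q$ or $\alpha$.

## 4 INTERSECTING GRADIENT SETS

We first replace the attack by a fixed offset. For $t\ge0$, define

$$\Theta_t=\{\beta:\|\beta\|_2\le B,\ \alpha\|\beta\|_{p^\star}\le t\},\qquad f_t(\beta)=\mathbb E_{\mathbb P^0}L(y\beta^\top x-t).$$

Then $R\le f_t$ on $\Theta_t$. Let $\widehat f_t$ be the corresponding average over the auxiliary sample, and let $\Sigma=\mathbb E_{\mathbb P^0}[xx^\top]$.

**Observation 1.** *Let $t^\star=\lceil N\alpha\|\beta^\star\|_{p^\star}\rceil/N$. Then $t^\star\le B+1$, $\beta^\star\in\Theta_{t^\star}$ and $f_{t^\star}(\beta^\star)\le R^\star+1/N$. Every $\beta\in\Theta_{t^\star}$ satisfies*

$$\|\beta-\beta^\star\|_\Sigma^2+\alpha\,\mathbf 1[p=2]\,\|\beta-\beta^\star\|_2^2\ \lesssim\ f_{t^\star}(\beta)-R^\star+1/N.$$

Split the training sample into three parts $I_0,I_1,I_2$ of size $\lfloor N/3\rfloor$. Let $\mathcal A$ consist of the $n$ coordinate vectors, the auxiliary feature vectors and the feature vectors in $I_0$. Define the polytope

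$$\mathcal Z=\operatorname{conv}(\mathcal A\cup-\mathcal A).$$

The next result turns the Wasserstein constraint into a constraint on gradients. It needs only a coupling of $\mathbb P^0$ and $\widehat{\mathbb P}$ with

$$\mathbb E\min\{d(\xi,\widehat\xi),1\}\le\Delta,\tag{3}$$

which is weaker than $\mathrm W(\mathbb P^0,\widehat{\mathbb P})\le\Delta$.

**Proposition 1.** *There is a constant $C_0\ge1$ with the following property. If $q\le2$, (3) holds, $t\le B+1$, $M\ge1$ is an integer and $r\ge C_0\Delta M^{1-1/q}$, then*

$$\mathbb E\sup_{\|\beta\|_2\le B}\operatorname{dist}\big(\nabla f_t(\beta),\ \nabla\widehat f_t(\beta)+r\mathcal Z\big)^2\ \lesssim\ \Delta^2M^{1-2/q}+\frac\Delta N+\frac1{\widehat N}.$$

The auxiliary data thus supplies a polytope of plausible gradients. The training data supplies ellipsoids centered at an empirical gradient. We use the point where the smallest such ellipsoid meets the polytope.

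**Algorithm 1.** The parameters are an offset $t$, a scale $\lambda>0$ and a radius $r\in(0,\infty]$.

1. Set $S=\lambda I+|I_0|^{-1}\sum_{i\in I_0}x^i(x^i)^\top$ and $\beta_0=0$.
2. Divide $I_1$ into $T=\lceil C_1\log N\rceil$ batches of size $m=\lfloor|I_1|/T\rfloor$.
3. For $k=0,\dots,T-1$, let $\widetilde g_k$ be the empirical version of $\nabla f_t(\beta_k)$ on a fresh batch, and compute
$$g_k=\arg\min\{\|g-\widetilde g_k\|_{S^{-1}}:\ g\in\nabla\widehat f_t(\beta_k)+r\mathcal Z\},$$
$$\beta_{k+1}=\arg\min\{g_k^\top\beta+\tfrac12\|\beta-\beta_k\|_S^2:\ \beta\in\Theta_t\}.$$
4. Return $\beta_T$.

Here $C_1$ is a sufficiently large constant. The choice $r=\infty$ gives $g_k=\widetilde g_k$ and ignores the auxiliary data. Computing $g_k$ is a Lasso problem with $O(n+N+\widehat N)$ variables.

**Proposition 2.** *Let $p\in[1,\infty]$, $\alpha\ge0$, $\widehat N\le N^2$ and $\lambda\in[C_1\log N/N,1]$. Set $\bar\lambda=0$ if $p=2$ and $\lambda\le\alpha$, and $\bar\lambda=\lambda$ otherwise. Run Algorithm 1 with $t=t^\star$.*

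*(i) If $r=\infty$, then*

$$\mathbb E\,\mathrm{Exc}(\beta_T)\lesssim\bar\lambda+\frac{\log N}N\min\{1/\lambda,n\}.$$

*(ii) Suppose $q\le2$ and (3) holds. If $M=\lceil(\Delta^2N/\lambda)^{q/2}\rceil$ and $C_0M\sqrt{\lambda/N}\le r\le2C_0M\sqrt{\lambda/N}$, then*

$$\mathbb E\,\mathrm{Exc}(\beta_T)\lesssim\bar\lambda+\frac{M\log^{3/2}N}N+\frac1{\lambda\widehat N}.$$

Auxiliary data therefore reduces the effective number of parameters from $1/\lambda$ to $M$.

## 5 MAIN RESULT

For $q\le2$, define

$$\tau_q=\Delta^{\frac{2q}{2+q}}\,N^{-\frac{2-q}{2+q}},$$

so that $\tau_1=\Delta^{2/3}N^{-1/3}$ and $\tau_2=\Delta$. Table 1 defines the rate $\rho(N)$ of the training data alone and a transfer term $\tau$.

**Table 1:** Components of the minimax rate. Negative powers of zero are read as $\infty$.

| Attack | $\rho(N)$ | $\tau$ for $q\le2$ | $\tau$ for $q>2$ |
|---|---|---|---|
| $p=1$ | $N^{-1/2}$ | $\tau_q$ | $\infty$ |
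| $p=2$ | $\min\{N^{-1/2},(\alpha N)^{-1}\}$ | $\tau_q\min\{1,(\tau_q/\alpha)^{q/2}\}$ | $\infty$ |
| $p=\infty$ | $\min\{N^{-1/2},(\alpha^2N)^{-1}\}$ | $\tau_q$ | $\Delta\,\alpha^{2/q-1}$ |

**Theorem 1 (main).** *Let $p\in\{1,2,\infty\}$, $q\in[1,\infty]$ and $\alpha\in[0,1/4]$. If $p=\infty$, assume $\widehat N\ge N^2$. Then*

$$\Psi\ \lesssim\ \mathcal E\ \lesssim\ \Psi\log^3N,\qquad\text{where}\quad\Psi=\frac1N+\rho(N+\widehat N)+\min\{\rho(N),\tau\}.$$

Taking $q=1$ and $\alpha=0$ gives (2). For $q<2$, the rate $\tau_q$ is polynomially smaller than both $\Delta$ and $N^{-1/2}$ over a range of distances that includes $\Delta=N^{-1/2}$. For $q=2$ and $\alpha=0$, the classical rate (1) is optimal.

We next show that training on a mixture misses this gain. Call a learner *orthogonally equivariant* if applying an orthogonal matrix to all feature vectors applies the same matrix to its output, in distribution. Under $\ell_2$-attacks, this includes ARO on a mixture of the two datasets with ties broken by minimum norm. The mixture weight and a ridge penalty may both be cross-validated.

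**Proposition 3.** *Let $p=2$, $q\in[1,2]$ and $\alpha\in[0,1/4]$. Every orthogonally equivariant learner has worst-case expected excess risk $\gtrsim\min\{\rho(N),\Delta,\Delta^2/\alpha\}$. Every learner that ignores the training sample has worst-case expected excess risk $\gtrsim\min\{\Delta,1\}$.*

For example, take $q=1$, $\alpha=0$, $\Delta=N^{-1/2}$ and $\widehat N\ge N^{4/3}$. The training data alone, the auxiliary data alone and their mixtures all have worst-case excess risk $\gtrsim N^{-1/2}$. The minimax rate is $N^{-2/3}$.

We now turn to the strength of the attack. When $\tau$ is finite, let $\Delta^\star$ be the distance at which $\tau=\rho(N)$. By Theorem 1, no amount of auxiliary data improves on the rate $\rho(N)$ when $\Delta\ge\Delta^\star$. Below this threshold the rate improves, down to the floor $1/N$.

**Corollary 1.** *(i) For $q\le2$, $\Delta^\star$ is nonincreasing in $\alpha$ under each of the three attacks. For $p=2$,*

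$$\Delta^\star=N^{-1/2}\max\{\alpha,N^{-1/2}\}^{1/2-1/q}.$$

*(ii) For $q>2$, auxiliary data does not improve the rate if $\alpha=0$ or $p\in\{1,2\}$. For $p=\infty$ and $\alpha>0$,*

$$\Delta^\star=\alpha^{1-2/q}\min\{N^{-1/2},(\alpha^2N)^{-1}\},$$

*which increases until $\alpha=N^{-1/4}$ and decreases afterwards.*

Selvi et al. (2025) mainly use $q=1$ and $p=2$, and they observe greater reliance on auxiliary data under stronger attacks. In our bounded model, the worst-case threshold for this geometry moves in the opposite direction. It rises with the attack only in case (ii).

Condition (3) also holds when a $\Delta$-fraction of the auxiliary distribution is arbitrary. Our method thus covers a small trusted sample combined with a large contaminated one, a setting related to that of Charikar et al. (2017).

**Proposition 4.** *Let $\alpha=0$, and replace $\mathrm W$ in Assumption 1 by the total variation distance. The minimax excess risk is again (2), up to a factor $O(\log^3N)$.*

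**Remark 1.** For $q\le2$ and $\widehat N\ge N^2$, the proofs also give the rate in each fixed dimension $n$. Up to logarithmic factors, it is $1/N+\min\{\rho(N),\tau,n/N\}$.

## 6 SETTING THE RADIUS

Proposition 2 uses parameters that depend on $\beta^\star$ and $\Delta$. We choose them by validation. Keep at most $N^2$ auxiliary samples and compute the following candidates.

- Run Algorithm 1 for every multiple $t$ of $1/N$ in $[0,B+1]$, every power of two $\lambda\in[C_1\log N/N,1]$, and every $r$ that is either $\infty$ or a power of two in $[1/N,N]$.
- If $p=\infty$, repeat the runs with $r=\infty$ using only the coordinates whose empirical second moment on $I_0$ is at least $c_0^2\alpha^2/2$. Here $c_0=L''(2B+1)$.
- Minimize the adversarial loss on the auxiliary sample over $\Theta_B$.

Let $\widehat\beta$ be the candidate with the smallest average adversarial loss on $I_2$. There are $O(N\log^2N)$ candidates, and each requires $O(\log N)$ convex problems of polynomial size.

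**Theorem 2.** *The learner $\widehat\beta$ uses neither $\Delta$ nor $q$. Under the conditions of Theorem 1, it satisfies $\mathbb E\,\mathrm{Exc}(\widehat\beta)\lesssim\Psi\log^3N$. Moreover, for every $p\in[1,\infty]$, $\alpha\ge0$ and $q\le2$, and with (3) in place of the Wasserstein constraint,*

$$\mathbb E\,\mathrm{Exc}(\widehat\beta)\lesssim\Big[(N+\widehat N)^{-1/2}+\min\{N^{-1/2},\tau_q\}\Big]\log^3N.\tag{4}$$

Thus no estimate of the Wasserstein distance is needed to obtain the gain.

## 7 CONCLUSIONS

We have determined, up to logarithmic factors, how much Wasserstein-close auxiliary data is worth in norm-bounded adversarially robust LR. For ground metrics with $q<2$, two datasets together can be polynomially more informative than either one. Intersecting gradient sets realizes this gain, while training on a mixture does not.

Several questions remain. Our constants can grow exponentially with $B$, and the rates for growing $B$ may differ. For $\ell_\infty$-attacks, our bounds are shown to match only when $\widehat N\ge N^2$. We bound excess risk and do not produce a DRO certificate. We also leave open whether the estimator of Selvi et al. (2025) with $q=1$ attains (2). This work is theoretical, and an empirical comparison would be a useful next step.

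# Supplementary Material

## A NOTATION

We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $B$ and $\kappa$, and $a\asymp b$ if also $b\lesssim a$. For a positive semidefinite matrix $S$, we set $\|u\|_S^2=u^\top Su$. The function $\operatorname{dist}$ is Euclidean distance, matrix norms are operator norms, and $e_k$ is a coordinate vector. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

We have $|L'|\le1$ and $0<L''\le1/4$. On $[-2B-1,2B+1]$, both $L''$ and $|L'|$ are at least $c_0=L''(2B+1)$.

All candidates lie in $\Theta_{B+1}$, where the excess risk is bounded by a constant. In the upper bounds we may therefore assume that $N$ exceeds a suitable constant, and return $\beta=0$ otherwise.

## B MISSING PROOFS

We use three published inequalities.

**(F1) Vector contraction** (Maurer, 2016). Let $h_j:\mathbb R^2\to\mathbb R$ be $\Lambda$-Lipschitz, and let $\epsilon_j,\epsilon_{jk}$ be independent random signs. For any maps $u_j=(u_{j1},u_{j2})$,

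$$\mathbb E\sup_\theta\sum_j\epsilon_jh_j(u_j(\theta))\le\sqrt2\,\Lambda\,\mathbb E\sup_\theta\sum_{j,k}\epsilon_{jk}u_{jk}(\theta).$$

**(F2) Rosenthal's inequality** (Johnson et al., 1985). For centered i.i.d. variables $U_i$ and $\nu\ge2$, with an absolute constant $C$,

$$\Big(\mathbb E\Big|\sum_{i\le m}U_i\Big|^\nu\Big)^{1/\nu}\le C\nu\Big[(m\,\mathbb EU_1^2)^{1/2}+(m\,\mathbb E|U_1|^\nu)^{1/\nu}\Big].$$

**(F3) Matrix Bernstein inequality** (Tropp, 2015, Chapter 7). Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le b$ and $\sum_i\mathbb EY_i^2\preceq V$. For $u\ge\|V\|^{1/2}+b/3$,

$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge u\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+bu/3}\Big).$$

### B.1 Proof of Observation 1

If $\alpha\|\beta^\star\|_{p^\star}>B$, then every adversarial margin is negative, so $R^\star>\log2=R(0)$. This is impossible. Hence $\beta^\star\in\Theta_B$ and $t^\star\le B+1$. The next two claims follow from the definition of $t^\star$ and from $|L'|\le1$.

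Write $f=f_{t^\star}$ and $\bar\beta=(\beta+\beta^\star)/2\in\Theta_{t^\star}$. The lower bounds on $|L'|$ and $L''$ give

$$R^\star\le R(\bar\beta)\le f(\bar\beta)-c_0\big(t^\star-\alpha\|\bar\beta\|_{p^\star}\big),$$

$$f(\bar\beta)\le\frac{f(\beta)+f(\beta^\star)}2-\frac{c_0}8\|\beta-\beta^\star\|_\Sigma^2.$$

The term $t^\star-\alpha\|\bar\beta\|_{p^\star}$ is nonnegative. For $p=2$, the parallelogram law gives

$$\|\bar\beta\|_2\le\max\{\|\beta\|_2,\|\beta^\star\|_2\}-\frac{\|\beta-\beta^\star\|_2^2}{8B},$$

so the term is at least $\alpha\|\beta-\beta^\star\|_2^2/(8B)$. Combining these inequalities proves the claim. ∎

### B.2 Proof of Proposition 1

Put $\varphi_\beta(\xi)=yL'(y\beta^\top x-t)$, so that $\nabla f_t(\beta)=\mathbb E[\varphi_\beta(\xi)x]$.

We first record a Rademacher bound. For fixed instances $\xi_1,\dots,\xi_J$ with $\|x_j\|_2\le1$ and fixed vectors with $\|a_j\|_2\le1$,

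$$\mathbb E\sup_{\|\beta\|_2\le B}\Big\|\sum_{j\le J}\epsilon_j\varphi_\beta(\xi_j)a_j\Big\|_2^2\lesssim J.\tag{5}$$

To see this, write the norm as a supremum over unit vectors $u$. Each product $\varphi_\beta(\xi_j)\,u^\top a_j$ is a $2$-Lipschitz function of $(\beta^\top x_j,u^\top a_j)$, after clipping the second argument to $[-1,1]$. By (F1), the supremum of the norm has mean $O(\sqrt J)$. Changing one sign changes it by at most $2$, so its variance is $O(J)$ by the Efron–Stein inequality.

Let $(\xi,\widehat\xi)$ follow the coupling in (3), and put $\chi=\mathbf 1[d(\xi,\widehat\xi)>1]$. Then $\mathbb E\chi\le\Delta$, and

$$\varphi_\beta(\xi)x-\varphi_\beta(\widehat\xi)\widehat x=(1-\chi)\varphi_\beta(\xi)(x-\widehat x)+w_\beta\,\widehat x+\chi\varphi_\beta(\xi)x,\tag{6}$$

where $w_\beta=(1-\chi)\varphi_\beta(\xi)-\varphi_\beta(\widehat\xi)$. We approximate the expectation of each term by a point in a multiple of $\mathcal Z$.

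*First term.* Its expectation $v$ satisfies $\|v\|_q\le\Delta$. The $M$ largest coordinates of $v$ have $\ell_1$-norm at most $\Delta M^{1-1/q}$, so they form a point of $\Delta M^{1-1/q}\mathcal Z$. Every other coordinate has magnitude at most $\Delta M^{-1/q}$. The remainder therefore has squared Euclidean norm at most

$$(\Delta M^{-1/q})^{2-q}\Delta^q=\Delta^2M^{1-2/q}.$$

*Second term.* We have $|w_\beta|\le U:=C\min\{d(\xi,\widehat\xi),1\}$. Indeed, $|w_\beta|\le1$ when $\chi=1$. When $\chi=0$, it is at most $B\|x-\widehat x\|_2/4\le Bd/4$ for equal labels, and at most $2\le2d/\kappa$ for different labels.

For the analysis only, extend each auxiliary observation to an independent pair drawn from the coupling. The empirical mean of $w_\beta\widehat x$ over these pairs lies in $\bar U\mathcal Z$, where $\bar U$ is the empirical mean of $U$. It is thus within distance $|\bar U-\mathbb EU|$ of $C\Delta\mathcal Z$, and $\mathbb E|\bar U-\mathbb EU|^2\lesssim1/\widehat N$. By symmetrization and (5), the supremum over $\beta$ of its distance from $\mathbb E[w_\beta\widehat x]$ has second moment $O(1/\widehat N)$.

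*Third term.* Extend the observations in $I_0$ to pairs in the same way. The empirical mean of $\chi\varphi_\beta(\xi)x$ lies in $\bar\chi\mathcal Z$, where $\bar\chi$ is the empirical mean of $\chi$. We have $\mathbb E\bar\chi\le\Delta$ and $\operatorname{Var}\bar\chi\lesssim\Delta/N$.

After symmetrization, only the $J=|I_0|\bar\chi$ terms with $\chi=1$ remain. By (5), the uniform deviation of this empirical mean has second moment $\lesssim\mathbb EJ/|I_0|^2\lesssim\Delta/N$.

Finally, (5) shows that $\nabla\widehat f_t(\beta)$ approximates $\mathbb E[\varphi_\beta(\widehat\xi)\widehat x]$ uniformly in $\beta$, with mean squared error $O(1/\widehat N)$. Take expectations in (6) and add the three approximations. Their sum lies in $C_0\Delta M^{1-1/q}\mathcal Z$, because $\mathcal Z$ is convex and contains the origin. ∎

### B.3 Proof of Proposition 2

**Step 1: the matrix $S$.** Let $A=(\Sigma+\lambda I)^{-1/2}$ and $Y_i=A(x^i(x^i)^\top-\Sigma)A$ for $i\in I_0$. Then $\|Y_i\|\le1/\lambda$ and $\mathbb EY_i^2\preceq A\Sigma A/\lambda$. Apply (F3) with $u=|I_0|/2$ and

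$$V=\frac{|I_0|}\lambda\,(A\Sigma A+e_1e_1^\top).$$

Here $\|V\|\asymp N/\lambda$ and $\operatorname{tr}V/\|V\|\le1+1/\lambda$. For $C_1$ large, with probability at least $1-1/N$,

$$\tfrac12(\Sigma+\lambda I)\preceq S\preceq2(\Sigma+\lambda I).\tag{7}$$

The complementary event contributes $O(1/N)$ to the expected excess risk. We now condition on $I_0$ and the auxiliary sample, and assume (7).

**Step 2: the gradient error.** Write $f=f_{t^\star}$, $g=\nabla f(\beta_k)$ and $\zeta=\widetilde g_k-g$. Given the earlier batches, $\zeta$ is an average of $m\asymp N/\log N$ centered i.i.d. vectors $\zeta_i$. Each has norm at most $2$ and covariance at most $\Sigma$.

If $r=\infty$, then

$$\mathbb E\|g_k-g\|_{S^{-1}}^2\le\frac{\operatorname{tr}(S^{-1}\Sigma)}m\le\frac{2\min\{1/\lambda,n\}}m.\tag{8}$$

For finite $r$, let $b$ be the supremum of the distances in Proposition 1. Choose $\bar g\in\nabla\widehat f_{t^\star}(\beta_k)+r\mathcal Z$ with $\|\bar g-g\|_2\le b$. The optimality condition for the projection gives

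$$\|g_k-\bar g\|_{S^{-1}}^2\le(\zeta+g-\bar g)^\top S^{-1}(g_k-\bar g).$$

Since $g_k-\bar g\in2r\mathcal Z$ and $S\succeq\lambda I$, it follows that

$$\|g_k-g\|_{S^{-1}}^2\le8r\max_{a\in\mathcal A}|a^\top S^{-1}\zeta|+\frac{4b^2}\lambda.\tag{9}$$

We bound the maximum without any dependence on $n$. Put $U_a=a^\top S^{-1}\zeta_1$. Then

$$|U_a|\le\frac2\lambda,\qquad\mathbb EU_a^2\le a^\top S^{-1}\Sigma S^{-1}a\le\frac2\lambda,\qquad\sum_{a\in\mathcal A}U_a^2\lesssim\frac{N^2}{\lambda^2}.$$

The last bound holds because the coordinate vectors together contribute $\|S^{-1}\zeta_1\|_2^2$, and $\mathcal A$ has at most $N+N^2$ other elements. For $\nu=\log N\ge2$, we obtain

$$\sum_a(\mathbb EU_a^2)^{\nu/2}\lesssim N^3(2/\lambda)^{\nu/2},\qquad\sum_a\mathbb E|U_a|^\nu\lesssim N^2(2/\lambda)^\nu.$$

Apply (F2) to each $a$ and sum the $\nu$-th powers. Since $N^{1/\nu}=e$ and $\lambda m\gtrsim1$,

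$$\mathbb E\max_a|a^\top S^{-1}\zeta|\lesssim\nu\Big(\frac1{\sqrt{\lambda m}}+\frac1{\lambda m}\Big)\lesssim\frac{\log^{3/2}N}{\sqrt{\lambda N}}.$$

In case (ii), the choice of $M$ gives $\Delta\le M^{1/q}\sqrt{\lambda/N}\le M\lambda$. Hence $r\ge C_0\Delta M^{1-1/q}$, and Proposition 1 yields

$$\frac{\mathbb Eb^2}\lambda\lesssim\frac MN+\frac1{\lambda\widehat N}.$$

Averaging (9) over all the data, restricted to the event (7), therefore gives a mean squared gradient error of order at most

$$\frac{M\log^{3/2}N}N+\frac1{\lambda\widehat N}.\tag{10}$$

**Step 3: the iteration.** For every $\beta'\in\Theta_{t^\star}$, the definition of $\beta_{k+1}$ implies

$$g_k^\top(\beta_{k+1}-\beta')+\tfrac12\|\beta_{k+1}-\beta_k\|_S^2+\tfrac12\|\beta_{k+1}-\beta'\|_S^2\le\tfrac12\|\beta'-\beta_k\|_S^2.$$

The function $f$ is convex and $\nabla^2f\preceq\Sigma/4\preceq S$. Together with Young's inequality, this gives

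$$f(\beta_{k+1})\le f(\beta')+\tfrac12\|\beta'-\beta_k\|_S^2+\tfrac12\|g_k-g\|_{S^{-1}}^2.$$

Let $E_k=f(\beta_k)-R^\star\ge\mathrm{Exc}(\beta_k)$. By Observation 1 and (7), there is a constant $C\ge1$ such that

$$\|\beta_k-\beta^\star\|_S^2\le C\,(E_k+1/N+\bar\lambda).$$

Choosing $\beta'=\beta_k+(\beta^\star-\beta_k)/C$ yields

$$E_{k+1}\le\Big(1-\frac1{2C}\Big)E_k+\frac2N+\bar\lambda+\tfrac12\|g_k-g\|_{S^{-1}}^2.$$

We have $E_0=O(1)$, and $C$ does not depend on $C_1$. For $C_1$ large, the contribution of $E_0$ after $T$ steps is thus $O(1/N)$. Summing the geometric series and using (8) or (10) proves both claims. ∎

### B.4 Proof of Theorem 1

The upper bound is part of Theorem 2, which is proved in B.8. Here we prove the lower bound.

Fix an integer $D\ge1$ and $s\in(0,1]$. If $p=\infty$, we require $D\le1/(16\alpha^2)$. We use coordinates $0,\dots,D$ and write $\beta_{1:D}$ for the last $D$ coordinates of $\beta$. Define

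$$\mu=\begin{cases}\alpha(e_1+\dots+e_D)&\text{if }p=\infty\text{ or }D=1,\\ \alpha e_0&\text{otherwise,}\end{cases}\qquad\gamma=\begin{cases}\min\{s,s^2/\alpha\}&\text{if }p=2\text{ and }D\ge2,\\ s&\text{otherwise.}\end{cases}$$

Then $\|\mu\|_p=\alpha$ and $\|\mu\|_2\le1/4$. Let $\omega$ be uniform on $\{-1,1\}^D$ and put $v_\omega=(0,s\omega/\sqrt D)$.

**Lemma 1.** *There is a constant $\delta\in(0,1]$ with the following property. Suppose $\mathbb P^0=\mathbb P_\omega$, where*

*(a) under $\mathbb P_\omega$, $\mathbb E[yx]=\mu+v_\omega$ and $\operatorname{Var}(y\beta^\top x)\le(s^2/\gamma)\|\beta_{1:D}\|_2^2$ for all $\beta$;*

*(b) the posterior mean $\bar v=\mathbb E[v_\omega\mid\text{data}]$ satisfies $\mathbb E\|\bar v\|_2^2\le\delta^2s^2$.*

*Then every learner has expected excess risk $\gtrsim\gamma$ on average over $\omega$.*

*Proof.* Put $\psi(\beta)=\alpha\|\beta\|_{p^\star}-\beta^\top\mu$, which is nonnegative by Hölder's inequality. The mean adversarial margin is $h(\beta)=\beta^\top v_\omega-\psi(\beta)$. Since $0\le L(u)-\log2+u/2\le u^2/8$,

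$$0\le R(\beta)-\log2+\frac{h(\beta)}2\le\frac18\Big(h(\beta)^2+\frac{s^2}\gamma\|\beta_{1:D}\|_2^2\Big).\tag{11}$$

We first construct a good classifier that knows $\omega$. Let $\eta=c\gamma/s$ for a small constant $c\le B/2$. Give coordinate $k\ge1$ the value $\eta\max\{\omega_k,0\}/\sqrt D$. Give coordinate $0$ the value $0$ if $p=\infty$ or $D=1$, and $B/2$ otherwise.

The resulting $\beta$ has norm at most $B$ and satisfies $\mathbb E\,\beta^\top v_\omega=c\gamma/2$. If $p=2$ and $D\ge2$, then $\psi(\beta)\le\alpha\eta^2/B\le c^2\gamma/B$. In all other cases $\psi(\beta)=0$. For small $c$, (11) gives

$$\mathbb ER^\star\le\log2-\frac{c\gamma}4+O(c^2\gamma)\le\log2-\frac{c\gamma}8.$$

For a learner $\widehat\beta$, we have

$$\mathbb Eh(\widehat\beta)=\mathbb E\big[\widehat\beta^\top\bar v-\psi(\widehat\beta)\big]\le B\delta s.$$

If $p=2$ and $D\ge2$, then also $\psi(\beta)\ge\alpha\|\beta_{1:D}\|_2^2/(2B)$. Maximizing over $\|\beta_{1:D}\|_2$ gives $\mathbb Eh(\widehat\beta)\le B\delta^2s^2/(2\alpha)$.

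In every case $\mathbb Eh(\widehat\beta)\le B\delta\gamma$. By (11), $\mathbb ER(\widehat\beta)\ge\log2-B\delta\gamma/2$. Taking $\delta=c/(8B)$ proves the lemma. ∎

**A translation family.** Let $u_0=0$, and let $u_1,\dots,u_D$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Under $\mathbb P_\omega$, let $y$ be an independent uniform sign and set

$$x=y(\mu+v_\omega+\sigma u),\qquad\sigma=\frac{\pi s}\delta\sqrt{\frac ND}.$$

Let $\widehat{\mathbb P}$ be the same law with $v_\omega$ replaced by zero. The auxiliary sample then carries no information about $\omega$, and

$$\mathrm W(\mathbb P_\omega,\widehat{\mathbb P})\le\|v_\omega\|_q=sD^{1/q-1/2}.$$

The features have norm at most $1$ if $s\sqrt N\le\delta/(4\pi)$. Condition (a) holds if $\gamma\le\delta^2D/(\pi^2N)$.

To verify (b), note that the likelihood factorizes over coordinates. Let $p_+$ and $p_-$ be the densities of the $N$ observations of $yx_k$ given $\omega_k=\pm1$. Then

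$$\mathbb E\big[\mathbb E[\omega_k\mid\text{data}]^2\big]=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\le N\,\frac{\pi^2}4\Big(\frac{2s}{\sigma\sqrt D}\Big)^2=\delta^2.$$

The last inequality uses subadditivity of $H^2$ over products. It also uses that the derivative of the square-root density $\cos(\pi u/2)\mathbf 1[|u|\le1]$ has squared $L^2$-norm $\pi^2/4$. Summing over $k$ gives (b).

Multiplying $s$ by a constant $c<1$ multiplies $\gamma$ by a factor between $c^2$ and $c$. We conclude that $\mathcal E\gtrsim\gamma$ whenever

$$s\lesssim N^{-1/2},\qquad\gamma\lesssim D/N,\qquad sD^{1/q-1/2}\lesssim\Delta.\tag{12}$$

**Choice of parameters.** Taking $D=1$ and $s=1/N$ gives $\mathcal E\gtrsim1/N$.

Next let $G=\min\{\rho(N),\tau\}$. We may assume $G\ge32/N$. Set $s=\max\{G,\sqrt{\alpha G}\}$ if $p=2$, and $s=G$ otherwise. Then $\gamma=G$ for $D\ge2$, and $G\le\rho(N)$ gives $s\le N^{-1/2}$.

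- If $q\le2$, take $D=\lfloor GN/16\rfloor$. This is admissible for $p=\infty$ because $G\le1/(\alpha^2N)$. When $s=G$, the last condition in (12) follows from $G\le\tau_q$. When $s=\sqrt{\alpha G}$, it follows from
$$G\le\tau_q^{1+q/2}\alpha^{-q/2}=\Delta^qN^{q/2-1}\alpha^{-q/2}.$$
- If $q>2$, $p=\infty$ and $\alpha>0$, take $D=\lfloor1/(16\alpha^2)\rfloor$. The last two conditions follow from $G\le1/(\alpha^2N)$ and $G\le\Delta\alpha^{2/q-1}$.
- In the remaining cases with $q>2$, both conditions hold for sufficiently large $D$.

Thus $\mathcal E\gtrsim G$.

Finally, take $\widehat{\mathbb P}=\mathbb P_\omega$. The learner then has $N+\widehat N$ samples from one distribution, and the last condition in (12) is not needed. Use the first choice above with $N+\widehat N$ in place of $N$ and with $G=\rho(N+\widehat N)$. This gives $\mathcal E\gtrsim\rho(N+\widehat N)$, and the three bounds together give $\mathcal E\gtrsim\Psi$.

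For the lower bound in Remark 1, replace $G$ by $\min\{G,n/N\}$, which ensures $D+1\le n$. The instance with $D=1$ does not use coordinate $0$. ∎

### B.5 Proof of Corollary 1

For $q\le2$ and $p\in\{1,\infty\}$, the term $\tau$ increases with $\Delta$ and does not depend on $\alpha$, while $\rho(N)$ is nonincreasing in $\alpha$.

For $p=2$ and $\alpha\le N^{-1/2}$, the equation $\tau=\rho(N)$ reads $\tau_q=N^{-1/2}$. For $p=2$ and $\alpha\ge N^{-1/2}$, it reads $(\Delta^2N/\alpha)^{q/2}=1/\alpha$. Solving these equations gives (i). Statement (ii) follows from the last column of Table 1. ∎

### B.6 Proof of Proposition 3

Apply the construction in B.4 with $q=2$. It gives a pair $(\mathbb P_\omega,\widehat{\mathbb P})$ with $\|v_\omega\|_2\le\Delta$ on which the learner has expected excess risk $\gtrsim\min\{\rho(N),\Delta,\Delta^2/\alpha\}$.

Rotate both distributions so that $v_\omega$ becomes a multiple of a coordinate vector. The rotated pair has Wasserstein distance at most $\Delta$ for every $q$. The hypothesis set and the $\ell_2$-attack are invariant under rotation, so an equivariant learner has the same expected excess risk on the rotated pair.

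For a learner that ignores the training sample, take $D=1$, $\sigma=0$ and $s=\min\{\Delta,1/4\}$. The data it uses is independent of $\omega$, so Lemma 1 applies with $\bar v=0$. ∎

### B.7 Proof of Proposition 4

A maximal coupling satisfies (3) with $q=1$. The upper bound is therefore (4).

The lower bound $(N+\widehat N)^{-1/2}$ in B.4 used $\widehat{\mathbb P}=\mathbb P^0$ and remains valid. For the other term, set

$$w=\min\{1,\Delta^{4/3}N^{1/3}\},\qquad D=\lceil\sqrt{2Nw}/\delta\rceil.$$

Note that $Nw\ge1$. Under $\mathbb P_\omega$, let $x=e_k$ with probability $w/D$ for each $k=1,\dots,D$, and in that case let $y$ have mean $\omega_k/\sqrt D$. With the remaining probability, let $x=0$ and let $y$ be uniform. Let $\widehat{\mathbb P}$ have the same feature distribution and uniform labels. The total variation distance is at most

$$w/\sqrt D\le w^{3/4}N^{-1/4}\le\Delta.$$

Condition (a) of Lemma 1 holds with $\mu=0$ and $\gamma=s=w/D$. The likelihood again factorizes over $k$. Changing $\omega_k$ changes the law of one sample by at most $2w/D^2$ in $H^2$. As in B.4, condition (b) follows from $2Nw/D^2\le\delta^2$. The lemma gives a lower bound of order

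$$w/D\asymp\sqrt{w/N}=\min\{N^{-1/2},\Delta^{2/3}N^{-1/3}\}.\qquad∎$$

### B.8 Proof of Theorem 2

**Validation.** Let $u_\beta=y\beta^\top x-\alpha\|\beta\|_{p^\star}$. This margin is concave in $\beta$ and has magnitude at most $2B+1$ on $\Theta_{B+1}$. Since $L$ is decreasing and $L''\ge c_0$ on this range,

$$R^\star\le R\Big(\frac{\beta+\beta^\star}2\Big)\le\frac{R(\beta)+R^\star}2-\frac{c_0}8\,\mathbb E(u_\beta-u_{\beta^\star})^2.$$

The excess loss $L(u_\beta)-L(u_{\beta^\star})$ is therefore bounded and has second moment $\lesssim\mathrm{Exc}(\beta)$.

The $J$ candidates are independent of $I_2$. By Bernstein's inequality and a union bound, with probability at least $1-\varrho$, every candidate's average excess loss on $I_2$ differs from $\mathrm{Exc}(\beta)$ by at most

$$\tfrac12\mathrm{Exc}(\beta)+C\log(2J/\varrho)/N.$$

Integrating over $\varrho$ gives

$$\mathbb E\,\mathrm{Exc}(\widehat\beta)\le3\min_j\mathbb E\,\mathrm{Exc}(\text{candidate }j)+O(\log N/N).$$

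It remains to exhibit good candidates.

**The rate $\rho(N)$.** Proposition 2(i) with $\lambda\asymp N^{-1/2}$ gives $O(N^{-1/2}\log N)$ for every attack. For $p=2$ and $\alpha\ge N^{-1/2}$, choosing $\lambda\in(\alpha/2,\alpha]$ gives $O(\log N/(\alpha N))$. Choosing $\lambda\asymp\log N/N$ gives $O(n\log N/N)$, which is the additional upper bound in Remark 1.

For $p=\infty$, suppose that coordinate $k$ of $\beta^\star$ is nonzero. Shrinking it toward zero is feasible, so optimality implies

$$\mathbb E\big[|L'(u_{\beta^\star})|\,|x_k|\big]\ge\alpha\,\mathbb E|L'(u_{\beta^\star})|\ge c_0\alpha.$$

Thus $\mathbb Ex_k^2\ge c_0^2\alpha^2$, and there are at most $1/(c_0\alpha)^2$ such coordinates.

Suppose $\alpha^2N\ge C\log N$ for a large constant $C$. By the multiplicative Chernoff bound, the screening step in Section 6 keeps all these coordinates with probability at least $1-1/N$. It always keeps at most $2/(c_0\alpha)^2$ coordinates. Since (7) passes to principal submatrices, the proof of Proposition 2(i) applies to the screened run. With $\lambda\asymp\log N/N$, it gives $O(\log N/(\alpha^2N))$. If $\alpha^2N<C\log N$, this bound is trivial.

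These candidates suffice when $\widehat N<N$, since then $\rho(N+\widehat N)\asymp\rho(N)$. From now on we assume $N\le\widehat N\le N^2$. Discarding further auxiliary samples is harmless because $\rho(N^2)\le1/N$.

**The rate $\tau$ for $q\le2$.** Put

$$\Lambda=\max\{C_1\log N/N,\ \tau_q,\ \widehat N^{-1/2}\}.$$

The claimed bounds are trivial if $\Lambda>1/2$. For $\lambda\in[\Lambda,1]$, the integer $M$ of Proposition 2(ii) satisfies

$$\frac MN\le\frac1N+\tau_q\Big(\frac{\tau_q}\lambda\Big)^{q/2},$$

and the grid contains a suitable radius $r$.

Taking $\lambda\in[\Lambda,2\Lambda)$ gives expected excess risk $O(\Lambda\log^{3/2}N)$ for every attack, using only (3). Since $\tau_q\ge1/N$, this proves (4). It also proves the bound $\Psi\log^3N$ for $p\in\{1,\infty\}$.

Now let $p=2$. If $\alpha<2\Lambda$, considering which term attains the maximum in $\Lambda$ shows that

$$\Lambda\lesssim\log N/N+\tau+\rho(\widehat N),$$

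so the same candidate suffices. If $\alpha\ge2\Lambda$, choose $\lambda\in(\alpha/2,\alpha]$. Then $\bar\lambda=0$, $M/N\lesssim1/N+\tau$ and $1/(\lambda\widehat N)\lesssim\rho(\widehat N)$. Proposition 2(ii) gives the required bound.

**The rate $\tau$ for $q>2$.** Only the case $p=\infty$, $\alpha>0$ remains, and there $\widehat N=N^2$. Every $\beta\in\Theta_B$ satisfies

$$\|\beta\|_{q^\star}\le\|\beta\|_1^{1-2/q}\|\beta\|_2^{2/q}\le B\alpha^{2/q-1}.$$

A label change alters the loss by at most $2B$. The risks under $\mathbb P^0$ and $\widehat{\mathbb P}$ therefore differ by $O(\Delta\alpha^{2/q-1})$, uniformly on $\Theta_B$.

The losses on $\Theta_B$ are $1$-Lipschitz functions of $y\beta^\top x-t$ with $\|\beta\|_2\le B$ and $t\in[0,B]$. By symmetrization and contraction, their expected uniform sampling error is $O(\widehat N^{-1/2})=O(1/N)$. Since $\beta^\star\in\Theta_B$, the last candidate of Section 6 has expected excess risk $O(\tau+1/N)$. ∎
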